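# Manipulating Rank-Based Matchings towards a Given Target: Coalitions and Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coalitions that falsify their preference lists in matching problems with one-sided preferences. Each applicant receives at most one post, and a central authority maximizes a sum of scores determined by the ranks. Rank-maximal, fair, maximum rank-maximal and minimum rank sum matchings all arise in this way, also with matroid constraints on the posts and with ties broken by costs or seniority. A coalition of any size knows the lists of the other applicants and has a given target post for each member. Each member may reorder his list subject to an arbitrary partial order.

We show that, under every such rule, the coalition can decide in polynomial time whether it can secure its target, and can find lists that do so. The proof is a reduction to mean-payoff games, followed by the recent polynomial algorithm for these games. For rank-maximal matchings without tie-breaking we give a much faster algorithm that does not use this result. In the other direction, mean-payoff games reduce with linear blow-up to the manipulation of minimum cost rank-maximal matchings with lists of length three. If a member may receive two posts, the problem becomes NP-complete.

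## 1 Introduction

This paper is about groups of applicants who coordinate their lies. The input is a bipartite graph $G=(A\cup P,\mathcal E)$ of applicants and posts, in which each applicant ranks his neighbours. A central authority selects a matching by looking at the ranks of its edges. A *rank-maximal* matching has as many rank one edges as possible, then as many rank two edges as possible, and so on [14]. Three other criteria first maximize the size of the matching:

- A *maximum rank-maximal* matching then applies the rank-maximal criterion.
- A *fair* matching then has as few edges of the worst rank as possible, then as few of the next worst rank, and so on [13].
- A *minimum rank sum* matching then minimizes the sum of the ranks.

Ghosal and Paluch [10] showed how a single applicant can exploit rank-maximal matchings. He puts the post he wants first, and fills the next positions with posts that the authority will not want to give him. The end of his list thus determines whether he gets its beginning. With several manipulators, the end of one list also determines the posts of the other members, so the lists have to be chosen together.

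We ask whether this coordination is a computational obstacle. In voting it can be: manipulation of the Borda rule is easy for one voter and NP-hard for two [3, 5]. We show that it is not an obstacle for any additive matching rule, as long as every applicant gets at most one post.

**Our Contribution:** We are given a coalition, a target post for each member, and the lists of all other applicants. The coalition *secures* the target if every optimal matching contains it. It *reaches* the target if some optimal matching does. These are the coalition versions of the goals behind the strategies 'min max' and 'improve best' of [10]. Each member may have to respect a partial order, which models the comparisons he cannot credibly misreport.

In Section 4 we reduce both problems to a mean-payoff game (Theorem 1). Since these games are now known to be solvable in polynomial time [8], so are both problems. This holds for all scores that are nonincreasing in the rank, all partial orders and all matroid constraints on the posts. As a consequence, when preferences are known only as partial orders, one can test in polynomial time whether a given matching of all applicants is optimal for some completion. The corresponding question for Borda elections is NP-complete [25].

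The known polynomial bound for mean-payoff games has a very large exponent. In Section 5 we avoid it for rank-maximal matchings (Theorem 2). We remove the ranks one at a time, as Irving et al. [14] do, with the winning region of a simple game in place of their partition into even, odd and unreachable vertices.

Section 6 explains why games appear (Theorem 3). Any mean-payoff game can be written as a manipulation problem of linear size for minimum cost rank-maximal matchings. It can also be written as one of quadratic size with full, unrestricted lists. Parity games can be encoded with seniority tie-breaking. For fair and maximum rank-maximal matchings they can be encoded with no tie-breaking at all.

Finally, Section 7 shows that both problems are NP-complete for rank-maximal matchings once members may receive two posts (Theorem 4).

Throughout, the target is part of the input. We optimize over the post of one member (Corollary 2), but not over all targets. Only the running time in Theorem 1 and its corollaries depends on the preprint [8].

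**Previous and related work.** The closest work is [10], which treats one manipulator with a full list under the rank-maximal rule. Tasnim et al. [23] study best responses and heuristics for rank minimization. Featherstone [9] and Troyan [24] analyse incentives in rank-based mechanisms, and Ortega and Klein [19] ask for an analysis of the scope for manipulating the rank-minimizing one.

For stable matchings, coalitions were studied by Huang [12] and by Deng, Shen and Tang [6]. Our formulation with a prescribed target follows Kobayashi and Matsui [16]. Hosseini et al. [11] test whether a matching is rank-maximal for *every* completion of given list prefixes. Aziz et al. [2] consider Pareto optimality under uncertain preferences.

The correspondence between mean-payoff games and systems of inequalities with minima and maxima is known [1, 17]. So is the encoding of parity conditions by rapidly growing weights [15]. We use both.

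## 2 Background

### 2.1 Additive Rules

Let $n=|A|$. Ranks belong to $\{1,\dots,r\}$, where $r\le |P|$. We regard a preference list as a ranking of the edges at an applicant.

We fix a matroid on $\mathcal E$, given by an independence oracle. A *matching* is an independent set with at most one edge at each applicant. In the *ordinary case*, independence means that no two edges share a post. Capacities of posts and laminar quotas [18] are other examples.

**Definition 1.** An *additive rule* consists of integer scores $s_a(1)\ge\dots\ge s_a(r)$ for each applicant $a$ and an integer bonus $\beta(e)$ for each edge $e$, all written in binary. An edge $e$ that $a$ ranks $k$-th has weight $\omega(e)=s_a(k)+\beta(e)$. A matching is *optimal* if it has maximum weight.

With $K=n+1$ and no bonuses, the four criteria are obtained as follows.

| criterion | $s_a(k)$ |
|---|---|
| rank-maximal | $K^{r-k}$ |
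| maximum rank-maximal | $K^r+K^{r-k}$ |
| fair | $K^r-K^{k-1}$ |
| minimum rank sum | $nr+1-k$ |

To break ties by minimum cost, multiply the scores by a large number and use the negated costs as bonuses.

*Seniority* tie-breaking gives $a_1$ the best possible rank among the optimal matchings, then does the same for $a_2$, and so on. It is also additive: multiply the scores by $(r+1)^n$ and add $(r+1-k)(r+1)^{n-t}$ to $s_{a_t}(k)$.

### 2.2 The Manipulation Problem

Let $C\subseteq A$ be a nonempty coalition. The applicants outside $C$ are *truthful*. Their lists are fixed and may contain ties.

Each $a\in C$ has $d_a\le r$ edges and a partial order $\prec_a$ on them. His *admissible* lists are the strict rankings in which $e$ comes before $e'$ whenever $e\prec_a e'$. If $\prec_a$ is empty, we call $a$ *unrestricted*. A full list, as in [10], is the case in which $a$ is adjacent to every post.

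A *target* is a matching $\mu$ that consists of one edge at each member of $C$. We ask whether admissible lists can make some optimal matching contain $\mu$ (*reaching*), or every optimal matching (*securing*).

Let $M$ be a heaviest matching among those that contain $\mu$. The choice of $M$ does not depend on the lists of $C$. It can be computed in polynomial time by weighted matroid intersection [22].

**Lemma 1.**
1. *Given lists reach $\mu$ if and only if they make $M$ optimal.*
2. *They secure $\mu$ if and only if they reach it for the weights $\omega'(e)=(n+1)\omega(e)-[e\in\mu]$.*
3. *Moving the target edge of an unrestricted member to the front of his list preserves both properties.*

*Proof.* The first statement follows from the choice of $M$. For the second, note that $\omega'$ selects the $\omega$-optimal matchings with the fewest edges of $\mu$. One of these contains $\mu$ exactly when all $\omega$-optimal matchings do. For the third, the move does not decrease the weight of an edge of $M$ and does not increase the weight of any other edge. Hence $\omega(M)-\omega(M')$ does not decrease for any matching $M'$. ∎

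The third statement is a form of top-lift invariance [21]. The weights $\omega'$ again come from an additive rule, so it suffices to solve the reaching problem.

### 2.3 Games

A *game* $\Gamma$ is a digraph with integer arc weights $w$, whose vertices are divided between the players Max and Min. Every Max vertex has an outgoing arc. A *strategy* $\sigma$ chooses one outgoing arc at each Max vertex. The digraph $\Gamma_\sigma$ consists of these arcs and all arcs leaving Min vertices. Cycles are always directed and simple.

A strategy *wins from* $v$ if no negative cycle of $\Gamma_\sigma$ is reachable from $v$. It is *winning* if it wins from every vertex. This is the mean-payoff game with threshold zero, where a Min vertex without outgoing arcs is treated as having a loop of weight zero.

The *winning region* $W$ is the set of vertices from which some strategy wins. A single strategy wins from all of $W$ [7]. All successors of a Min vertex in $W$ lie in $W$, and a Max vertex outside $W$ has no successor in $W$.

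A function $x$ on the vertices *satisfies* an arc $(v,u)$ if
$$x(v)\le w(v,u)+x(u).$$
It is *feasible* if it satisfies every arc leaving a Min vertex and at least one arc leaving each Max vertex. A digraph has no negative cycle exactly when some function satisfies all its arcs. Hence a winning strategy exists if and only if a feasible function does, and shortest paths turn the former into the latter.

We use two algorithms. Each computes $W$ and a strategy that wins from all of $W$.

**Fact 1** ([8], where strong polynomiality is credited to OpenAI). *Games can be solved deterministically in strongly polynomial time. A game with $\nu$ vertices and $m$ arcs takes $O(m+\nu^{175})$ arithmetic operations.*

**Fact 2** ([4]). *A game with $m$ arcs can be solved in time $O(m(1+\Lambda))$. Here $\Lambda$ is the sum, over all vertices $v$, of the largest absolute value of a negative weight on an arc leaving $v$.*

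## 3 Example of a Post That Can Be Secured Only with Help

Consider ordinary rank-maximal matchings and the following true lists.

$$
\begin{array}{ll}
a_1: & p_1\ \ q_1\\
a_2: & p_2\ \ q_2\ \ t\\
a_3: & p_2\ \ q_1\\
a_4: & p_1\ \ q_2\\
a_5: & t
\end{array}
$$

There are two rank-maximal matchings. They give $a_1,\dots,a_5$ the posts $(p_1,p_2,q_1,q_2,t)$ and $(q_1,q_2,p_2,p_1,t)$, respectively. By Lemma 1, $a_1$ cannot secure $p_1$ by reordering his own list. But if $a_2$ exchanges $q_2$ and $t$, then the second matching uses an edge of rank three, and only the first remains optimal.

The two matchings differ by an alternating cycle, and $a_2$ has made this cycle unprofitable. In general, each member decides which ways of moving him are cheap, and the authority looks for a profitable cycle. This is the game that we now construct.

## 4 Strategy for an Arbitrary Additive Rule

### 4.1 The Exchange Graph

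If $a$ is matched in $M$, let $e_a$ be his edge in $M$. Otherwise let $e_a$ be a new *virtual* edge of weight zero. Let $N_a$ be the set of edges of $G$ at $a$ other than $e_a$. An edge $e\notin M$ of $G$ is *free* if $M+e$ is independent.

The digraph $X_0$ has as vertices the edges of $G$, the virtual edges and a root $z$. It has the following arcs, all of weight zero:

- $(z,e_a)$ for every applicant $a$;
- $(e,z)$ for every free edge $e$;
- $(e,f)$ whenever $e\notin M$ is an edge of $G$ that is not free, $f\in M$, and $M-f+e$ is independent.

It does not depend on the lists of the coalition. Once these lists are fixed, the *exchange graph* $X$ is obtained by adding, for every applicant $a$:

- an arc $(e_a,z)$ of weight $\omega(e_a)$;
- an arc $(e_a,e)$ of weight $\omega(e_a)-\omega(e)$ for each $e\in N_a$.

**Lemma 2.** *$M$ is optimal if and only if $X$ has no negative cycle.*

*Proof.* We use the following criterion [22, Section 41.3]. Let $I$ be independent in two matroids. For $f\in I$ and $e\notin I$, draw an arc $(f,e)$ if $I-f+e$ is independent in the first matroid, and an arc $(e,f)$ if it is independent in the second. Give $f$ length $\omega(f)$ and $e$ length $-\omega(e)$. Then $I$ is heaviest among the common independent sets of its size if and only if no cycle has negative length.

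Give each applicant a private extra element of weight zero that can be added to any independent set. Let the first matroid allow one element per applicant, and let the second be the given matroid extended by these elements. Matchings correspond to common independent sets of size $n$, and $M$ corresponds to $I=\{e_a:a\in A\}$.

The free edges and the unused extra elements have arcs to all of $I$. Route these arcs through $z$, and replace each path from $e_a$ through an unused extra element to $z$ by one arc. The result is $X$, except for the arcs $(e_a,z)$ with $e_a$ virtual. Such an arc lies only on the cycle $z,e_a,z$, which has weight zero. ∎

### 4.2 Properties of a Preference List

A member may have exponentially many admissible lists. We show that their effect is captured by a small number of counting conditions.

Fix $a\in C$ and write $N=N_a$. Let $B\subseteq N$ consist of the edges that must precede $e_a$. Let $F\subseteq N$ consist of the edges that need not follow $e_a$. Then $B\subseteq F$, and the possible ranks of $e_a$ are the numbers $i$ with $|B|<i\le |F|+1$.

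For such an $i$, the *tests of $(a,i)$* are the following triples $(k,S,t)$:

- $(k,F,k)$ for $1\le k<i$;
- $(k,B,|B|-(i-1-k))$ for $1\le k<i$, whenever the last entry is positive;
- $(k,N,k-1)$ for $i<k\le d_a$.

**Lemma 3.** *Let $Q_1\subseteq Q_2\subseteq\dots\subseteq Q_{d_a}\subseteq N$, where each $Q_k$ contains all predecessors in $N$ of its elements. The following are equivalent.*

1. *Some admissible list has $e_a$ at rank $i$ and an edge of $Q_k$ at each rank $k\neq i$.*
2. *$|Q_k\cap S|\ge t$ for every test $(k,S,t)$ of $(a,i)$.*

*If they hold, the list can be found in polynomial time.*

*Proof.* Suppose that the list exists. All edges of $N$ of rank at most $k$ lie in $Q_k$. For $k<i$ there are $k$ of them, they lie in $F$, and they include all but at most $i-1-k$ edges of $B$. For $k>i$ there are $k-1$ of them. So the tests hold.

For the converse we use an earliest-deadline argument and fill the ranks in increasing order. At a rank $k<i$, take a minimal unused edge of $Q_k\cap B$ if there is one. Otherwise take a minimal unused edge of $Q_k\cap F$, which exists because $|Q_k\cap F|\ge k$. Both sets are closed under predecessors, so all predecessors of the chosen edge have been placed.

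We claim that all of $B$ is placed before rank $i$. If every choice was from $B$, this follows from $i-1\ge|B|$. Otherwise let $k<i$ be the last rank filled from outside $B$. At that moment all of $Q_k\cap B$ had been used, and this set has at least $|B|-(i-1-k)$ edges. The next $i-1-k$ choices were from $B$. This proves the claim.

We can therefore place $e_a$ at rank $i$. At each rank $k>i$, take a minimal unused edge of $Q_k$. One exists because $|Q_k|\ge k-1$ and only $k-2$ edges of $N$ have been used. ∎

### 4.3 The Game

The game $\Gamma$ contains $X_0$. The free edges and the edges $e_a$ are Max vertices. The other vertices of $X_0$ are Min vertices.

For every applicant $a$ and every possible rank $i$ of $e_a$, add a Min vertex $(a,i)$. A truthful applicant has just one possible rank, which is $\infty$ if $e_a$ is virtual. Add two arcs:

- a *release arc* from $e_a$ to $(a,i)$ of weight $s_a(i)+\beta(e_a)$, or of weight zero if $e_a$ is virtual;
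- an arc from $(a,i)$ to $z$ of weight zero.

If $a$ is truthful, then for each $e\in N_a$ of rank $k$ add a *take arc* from $(a,i)$ to $e$ of weight $-s_a(k)-\beta(e)$.

If $a\in C$, add the following gadget.

1. For each $e\in N_a$, add a Min vertex $\hat e$. For each $e'\in N_a$ with $e'\preceq_a e$, add an arc from $\hat e$ to $e'$ of weight $-\beta(e')$.
2. For each $S\in\{B,F,N\}$, add a sorting network with $O(d_a^2)$ comparators on the inputs $\hat e$, $e\in S$. A comparator consists of a Max vertex and a Min vertex, each with arcs of weight zero to its two inputs. Let $g(S,t)$ be the output that carries the $t$-th largest value.
3. For each possible rank $i$ and each test $(k,S,t)$ of $(a,i)$, add a *take arc* from $(a,i)$ to $g(S,t)$ of weight $-s_a(k)$.

Let $L$ be the number of vertices and arcs of $\Gamma$. In the ordinary case
$$L=O\Big(n+|\mathcal E|+\sum_{a\in C}d_a^2\Big).$$
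A general matroid adds at most $n|\mathcal E|$ arcs.

**Lemma 4.** *The coalition can reach $\mu$ if and only if $\Gamma$ has a feasible function. Suitable lists can be computed from such a function in polynomial time.*

*Proof.* Let $x$ be a function on the vertices of $X_0$. For $a\in C$ and $e\in N_a$, put
$$\xi(e)=\min\{x(e')-\beta(e') : e'\in N_a,\ e'\preceq_a e\}.$$
For a number $\theta$, put
$$Q_k(\theta)=\{e\in N_a:\xi(e)\ge\theta+s_a(k)\}.$$
These sets are closed under predecessors in $N_a$. They are nested because the scores are nonincreasing. Thus Lemma 3 applies to them.

If $\theta=x(e_a)-\omega(e_a)$, then $x$ satisfies the arcs of $X$ leaving $e_a$ exactly when
$$\theta\le x(z)\qquad\text{and}\qquad \theta\le x(e)-\omega(e)\ \text{ for all } e\in N_a. \tag{1}$$

Suppose first that some lists make $M$ optimal. By Lemma 2, some $x$ satisfies all arcs of $X$. Extend $x$ to $\Gamma$ by giving each new vertex $v$ the maximum or minimum, according to its owner, of $w(v,u)+x(u)$ over its outgoing arcs. This is well defined because the new vertices induce an acyclic graph. Then $x(\hat e)=\xi(e)$, and $x(g(S,t))$ is the $t$-th largest value of $\xi$ on $S$.

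It remains to satisfy a release arc at each $e_a$. Let $i$ be the rank of $e_a$ and let $\theta=x(e_a)-\omega(e_a)$. We need $\theta\le x(a,i)$. For a truthful applicant this is (1).

Let $a\in C$, and let $e\in N_a$ have rank $k$. Every $e'\preceq_a e$ has rank at most $k$, so (1) gives $e\in Q_k(\theta)$. By Lemma 3 all tests of $(a,i)$ hold. This means that $\theta\le x(g(S,t))-s_a(k)$ for every test $(k,S,t)$. Together with $\theta\le x(z)$, this gives $\theta\le x(a,i)$.

Conversely, let $x$ be feasible. For each $a$, choose a satisfied release arc, with head $(a,i)$. Let $\theta$ be $x(e_a)$ minus the weight of this arc. Then $\theta\le x(a,i)\le x(z)$. For a truthful applicant, the take arcs now give (1).

Let $a\in C$. Feasibility gives $x(\hat e)\le\xi(e)$. By induction along the network, $x(g(S,t))$ is at most the $t$-th largest value of $\xi$ on $S$. The take arcs therefore give $|Q_k(\theta)\cap S|\ge t$ for every test. Lemma 3 yields an admissible list in which $e_a$ has rank $i$ and the edge $e$ of each rank $k\ne i$ satisfies
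$$\theta+s_a(k)\le\xi(e)\le x(e)-\beta(e).$$
So (1) holds. The function $x$ also satisfies all arcs of $X_0$, since a free edge has only one outgoing arc. Hence it satisfies all arcs of $X$, and $M$ is optimal. ∎

**Algorithm 1.** Strategy for an additive rule

1. If the goal is to secure $\mu$, replace $\omega$ by $\omega'$ from Lemma 1.
2. Compute $M$ and construct $\Gamma$.
3. If $\Gamma$ has no winning strategy, return "impossible".
4. Compute a feasible function from a winning strategy.
5. Return the lists given by Lemma 4.

**Theorem 1.** *Consider any additive rule and any matroid constraint, with at most one post per applicant. For every coalition, all partial orders $\prec_a$ and every given target $\mu$, Algorithm 1 decides whether $\mu$ can be secured, or reached, and finds lists that do so. It solves one game of size $L$, and its other steps take polynomial time. By Fact 1, it runs in polynomial time.*

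The theorem follows from Lemmas 1 and 4. For polynomially bounded weights, such as those of the minimum rank sum rule, Fact 2 suffices in place of Fact 1.

Taking $C=A$ gives the first corollary. Trying each post for one member gives the second.

**Corollary 1.** *Suppose that preferences are given as partial orders, and that a given matching matches every applicant. Under any additive rule, one can decide in polynomial time whether some linear extensions make this matching optimal.*

**Corollary 2.** *Suppose that an applicant has any number of accomplices, each with a prescribed post. Under any additive rule, one can find in polynomial time the best post that they can secure, or reach, for him together with their own.*

## 5 A Faster Algorithm for Rank-Maximal Matchings

For rank-maximal matchings the weights of $\Gamma$ are exponentially large, so Fact 2 does not give a polynomial bound. In this section we eliminate these weights. The authority chooses a rank-maximal matching of largest total bonus. The plain rank-maximal rule is the case $\beta=0$.

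### 5.1 Algorithm

We use the scores $s_a(k)=\sum_{j=k}^rK^{r+1-j}$ for a sufficiently large $K$. They maximize lexicographically the numbers of edges of rank at most $j$, for $j=1,\dots,r$. This is the rank-maximal criterion.

Give each vertex of $\Gamma$ a *height* $h$. The vertices $(a,i)$ have height $0$, the root has height $1/2$, and all other vertices have height $1$.

Give each arc a *label*:

- a release arc into $(a,i)$ has label $i$;
- a take arc whose weight contains $s_a(k)$ has label $k$;
- an arc incident with $z$ has label $\infty$;
- every other arc has label $1$.

In phase $j$, an arc is *early* if its label is at most $j$, and *late* otherwise. The construction has the following property.

(∗) A late arc that leaves a Max vertex goes down from height $1$. A late arc that leaves a Min vertex goes up.

Put $w_j(v,u)=h(v)-h(u)$ if the arc $(v,u)$ is early in phase $j$, and $w_j(v,u)=0$ otherwise. Then
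$$w=\sum_{j=1}^rK^{r+1-j}w_j+c,$$
where $c$ is the part of the weight that comes from the bonuses. For large $K$, of polynomial length, the weight of a cycle has the sign of the first nonzero entry of $(w_1,\dots,w_r,c)$ summed over the cycle.

**Algorithm 2.** Removing the ranks

1. Declare all arcs of $\Gamma$ *live*.
2. For $j=1,\dots,r$:
   1. Form a game $H_j$ on the vertices other than $z$, using the live early arcs with weights $c$.
   2. Add a vertex $\bot$ with a loop of weight $-1$. For each live late arc leaving a Max vertex $v$, add an arc $(v,\bot)$ of weight zero.
   3. Compute the winning region $W_j$ of $H_j$.
   4. Put $y_j(z)=0$, and $y_j(v)=h(v)-[v\notin W_j]$ for $v\ne z$.
   5. Delete every live arc $(v,u)$ for which $\hat w_j(v,u):=w_j(v,u)+y_j(u)-y_j(v)$ is nonzero.
   6. If some Max vertex has no live outgoing arc, return "impossible".
3. Solve the game formed by the live arcs with weights $c$. Return a winning strategy if there is one, and "impossible" otherwise.

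### 5.2 Correctness

Call a strategy *$j$-live* if all the arcs it chooses survive the first $j$ phases. The digraph $\Gamma_\sigma$ always includes all arcs leaving Min vertices, whether deleted or not.

We have $y_j\ge0$ at height $1$ and $y_j\le 0$ at height $0$. Hence:

(∗∗) A live late arc survives phase $j$ if and only if $y_j$ vanishes at both of its ends.

**Lemma 5.** *If $\sigma$ is $j$-live, then every cycle of $\Gamma_\sigma$ that contains an arc deleted in the first $j$ phases is positive.*

*Proof.* Consider an arc $(v,u)$ that leaves a Min vertex and is live at the start of phase $\ell$. If it is early, then
$$\hat w_\ell(v,u)=[u\in W_\ell]-[v\in W_\ell]\ge0.$$
If it is late, then $\hat w_\ell(v,u)=y_\ell(u)-y_\ell(v)\ge 0$ by (∗).

So $(\hat w_1,\dots,\hat w_j)$ is zero on the surviving arcs of $\Gamma_\sigma$ and lexicographically positive on the deleted ones. Around a cycle, $\hat w_\ell$ and $w_\ell$ have the same sum. ∎

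**Lemma 6.** *If there is a winning $(j-1)$-live strategy, then there is a winning $j$-live strategy.*

*Proof.* Consider a cycle of $H_j$ other than the loop at $\bot$. For $\ell<j$, its $w_\ell$-weight is zero because its arcs survived phase $\ell$. For $\ell\ge j$, its $w_\ell$-weight is zero because the heights telescope. So its weight in $\Gamma$ equals its weight in $H_j$.

Let $\sigma$ be a winning $(j-1)$-live strategy. It induces a strategy in $H_j$. Call a Max vertex *open* if $\sigma$ chooses a late arc there. Let $U$ be the set of vertices, other than $z$ and $\bot$, from which no open vertex is reachable in $(H_j)_\sigma$. No arc of $(H_j)_\sigma$ leaves $U$, and no cycle of $(H_j)_\sigma$ inside $U$ is negative. Therefore $U\subseteq W_j$.

**Claim.** If $\sigma$ chooses a late arc $(v,u)$, then $u=z$ or $u\in U$.

Suppose not. Then $(v,u)$ is a release arc, and some path $R$ in $(H_j)_\sigma$ leads from $u$ to an open vertex $v'$. Let $(v',u')$ be the arc chosen at $v'$. Consider the closed walk in $\Gamma_\sigma$ that starts with $z,v,u$, follows $R$, continues to $u'$, and then goes to $z$ if $u'\ne z$.

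All arcs of this walk outside $R$ are late, so they contribute nothing to $w_1,\dots,w_j$. For $\ell<j$, the arcs $(v,u)$ and $(v',u')$ were late in phase $\ell$ and survived it. By (∗∗), $y_\ell(u)=y_\ell(v')=0$. The arcs of $R$ also survived, so
$$w_\ell(R)=y_\ell(u)-y_\ell(v')=0.$$
On the other hand, $w_j(R)=h(u)-h(v')=-1$. The walk therefore contains a negative cycle, a contradiction. This proves the claim.

Let $\tau$ win from all of $W_j$ in $H_j$, and put $Y=W_j\setminus U$. Define $\sigma'$ to be $\tau$ on $Y$ and $\sigma$ elsewhere.

We first check that $\sigma'$ is $j$-live. At a vertex of $W_j$, it chooses an early arc with head in $W_j$, and this arc survives. At a vertex $v\notin W_j$, an early choice has its head outside $W_j$ and also survives. If the choice at $v\notin W_j$ is late, then $y_j(v)=0$. By the claim, its head is $z$ or a vertex of height $0$ in $W_j$. So $y_j$ vanishes there too, and the arc survives.

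We now check that $\sigma'$ is winning. By Lemma 5, it suffices to consider a cycle of $\Gamma_{\sigma'}$ all of whose arcs survive phase $j$. Suppose that one of these arcs, $(v,u)$, has $u\in Y$.

If this arc is late, then $y_j(u)=y_j(v)=0$. Since $u\in W_j$, it has height $0$. So the arc is a release arc and $v\notin W_j$. It was therefore chosen by $\sigma$, and the claim gives $u\in U$, a contradiction.

Hence the arc is early. Since it survived, $v\in W_j$. Since no arc of $(H_j)_\sigma$ leaves $U$, we have $v\in Y$.

It follows that the cycle either avoids $Y$, or lies in $Y$ and consists of early arcs. In the first case it is a cycle of $\Gamma_\sigma$. In the second it is a cycle of $(H_j)_\tau$ inside $W_j$. In neither case is it negative. ∎

**Theorem 2.** *For rank-maximal matchings, Algorithm 2 solves $\Gamma$ by solving at most $r+1$ games whose weights come only from the bonuses. Without tie-breaking, once $M$ and the graph of $\Gamma$ have been computed, it decides in $O(r|C|L)$ time whether a given target can be secured, or reached. Suitable lists can then be found in polynomial time. These bounds do not use Fact 1.*

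*Proof.* After phase $r$, every cycle of live arcs has $w_1=\dots=w_r=0$. By Lemma 5, an $r$-live strategy is therefore winning in $\Gamma$ if and only if it is winning in the game of step 3. By Lemma 6, if $\Gamma$ has a winning strategy, then no phase rejects and there is a winning $r$-live strategy. This proves correctness.

For reaching without tie-breaking, we have $c=0$. For securing, Lemma 1 gives the bonus $-1$ to the target edges. Then $c=-1$ on the release arcs of the members, and $c=0$ elsewhere. In each game, negative arcs leave at most $|C|+1$ vertices and have weight $-1$. Fact 2 solves it in $O(|C|L)$ time. Lemma 4 provides the lists. ∎

## 6 Games as Manipulation Problems

We now reverse the reduction. Since all the problems involved are in P, the point is the size of the instances produced. For example, by part 1 of Theorem 3, a manipulation algorithm using $O(|\mathcal E|^\alpha)$ arithmetic operations, with $\alpha\ge1$, would solve mean-payoff games with $m$ arcs in $O(m^\alpha)$ operations.

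A *parity game* has nonnegative integer priorities on its vertices instead of weights. A cycle counts as positive if its highest priority is even, and as negative otherwise. As usual, we assume that the priorities are bounded by the number of vertices.

In this section matchings are ordinary and all members are unrestricted. By Lemma 1, we may assume that each member ranks his target first.

**Lemma 7.** *From a game or parity game with a vertex $v_0$, one can construct a game $\Gamma$ of the same kind and of linear size, with weights or priorities on the vertices, such that:*

1. *every vertex has at most two outgoing arcs;*
2. *every cycle contains a Max vertex and is either positive or negative;*
3. *$\Gamma$ has a winning strategy if and only if $v_0$ is in the winning region of the original game.*

*Proof.* Subdivide each arc $e=(v,u)$ by a Max vertex $m_e$. It carries the weight of $e$, or priority $0$. The original vertices get weight $0$, or keep their priorities. Add an arc from each $m_e$ to a new vertex $\rho$, and an arc from $\rho$ to $v_0$. Give $\rho$ a weight so negative, or an odd priority so high, that every cycle through it is negative.

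Suppose that $v_0\in W$. Use a strategy that wins from all of $W$, and at $m_e$ continue to $u$ if $u\in W$ and to $\rho$ otherwise. Every cycle then enters $W$, and from $W$ no path leads to $\rho$. So no cycle is negative. Conversely, under a winning strategy $\rho$ is unreachable from $v_0$, and we obtain an original strategy that wins from $v_0$.

Next, replace each vertex of larger outdegree by a binary tree with the same owner, giving the new vertices weight or priority $0$. Finally, in the weighted case, replace every vertex weight $w$ by $(\nu+1)w+1$, where $\nu$ is the number of vertices. Negative cycles stay negative and all others become positive. ∎

Below, $\Gamma$ is a game of this form, and we call a strategy of $\Gamma$ simply a strategy. Each construction has, among others:

- an applicant $a_v$ and a post $p_v$ for each vertex $v$;
- an applicant $b_e$ and a post $q_e$ for each arc $e$.

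The coalition consists of the $a_v$ with $v$ a Max vertex, and the target of $a_v$ is $p_v$. The matching $M$ is perfect and contains all the edges $(a_v,p_v)$ and $(b_e,q_e)$.

We use the following observation twice. Suppose that each post has a *level*, that no list ranks a post better than its level, and that $M$ matches every post at its level. Then the rank-maximal matchings are exactly the perfect matchings that match every post at its level. Indeed, no matching has more edges of rank at most $j$ than there are posts of level at most $j$, and $M$ attains this bound for every $j$.

### 6.1 Short Lists

Add two applicants with lists $(t_1)$ and $(t_1,t_2)$, matched in $M$ to new posts $t_1$ and $t_2$.

The posts $p_v$ and $t_1$ have level $1$. The post $q_e$ has level $3$ if $e$ is the second arc leaving a Min vertex. All other posts have level $2$.

The list of $a_v$ consists of $p_v$, followed by the posts $q_e$ of the arcs leaving $v$. For $e=(v,u)$, the list of $b_e$ is $(p_u,q_e)$ if $q_e$ has level $2$, and $(p_u,t_2,q_e)$ otherwise.

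A member $a_v$ chooses which $q_e$ to rank second. These choices are exactly the strategies $\sigma$. By the observation, the rank-maximal matchings are obtained from $M$ by switching along disjoint cycles of $\Gamma_\sigma$. For each arc $e=(v,u)$ of such a cycle, $a_v$ takes $q_e$ and $b_e$ takes $p_u$. Every cycle contains a Max vertex, so $M$ is the only rank-maximal matching that contains the target.

In the weighted case, give $(a_v,p_v)$ the bonus $w(v)$ and all other edges the bonus $0$. A switch decreases the total bonus by the weight of the cycle.

In the parity case, let $v$ have priority $\pi$. If $\pi$ is even, give $a_v$ grade $\pi$. If $\pi$ is odd, give grade $\pi$ to every $b_e$ with $e$ leaving $v$. Everyone else has grade $-1$, and higher grades are more senior. A switch makes the affected $a_v$ worse off and the affected $b_e$ better off. So the most senior applicant affected by a cycle gains exactly when the cycle is negative.

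In both cases, $M$ is the unique optimal matching if $\sigma$ is winning, and $M$ is not optimal otherwise.

### 6.2 Full Lists

Add to a weighted game $\Gamma$ a Min vertex $v^*$ of weight zero, with an arc to every Max vertex. This creates no new cycle. Partition the posts into blocks:

- the first block contains all the posts $p_v$;
- for each Max vertex $v$, the posts $q_e$ with $e$ leaving $v$ form a block;
- each remaining post is a block by itself.

Fix an order of the blocks. The level of a post is one more than the total size of the earlier blocks.

A full list is *regular* if it goes through the blocks in order. This is equivalent to ranking no post better than its level. In a regular list, the posts ranked exactly at their level are the first posts of the blocks.

The truthful lists are regular. The applicant $a_v$ starts with $p_v$. For $e=(v,u)$, the applicant $b_e$ starts with $p_u$ and puts $q_e$ first in its block.

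Call the edges $(a_v,p_v)$, $(a_v,q_e)$, $(b_e,q_e)$ and $(b_e,p_u)$, for $e=(v,u)$, *useful*. Give $(a_v,p_v)$ the bonus $w(v)$ and the other useful edges the bonus $0$. All remaining edges get the bonus $-1-\sum_v|w(v)|$. A matching that contains one of them has a smaller bonus than $M$.

The matching $M$ is the unique best one containing the target. Indeed, a competitor would have to match the remaining posts at their levels using only useful edges. It would then differ from $M$ along a cycle of $\Gamma$ with no Max vertex.

Suppose that the coalition reaches its target, so that $M$ is optimal. We claim that the members' lists are regular. Otherwise some $a_v$ ranks a post $q_f$ better than its level. Let $e=(v^*,v)$. Give $q_f$ to $a_v$ and $p_v$ to $b_e$. If $f\ne e$, give $q_e$ to $b_f$, who ranks it at its level because it forms a block by itself. The post $q_f$ is now matched at a better rank, and every other post at the same rank as before. This contradicts the optimality of $M$.

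Regular lists define a strategy $\sigma$, through the post that $a_v$ puts first in the block of $v$. Every strategy arises in this way. The rank-maximal matchings that use only useful edges are obtained by switching along disjoint cycles of $\Gamma_\sigma$. As before, $M$ is the unique optimal matching if $\sigma$ is winning, and is not optimal otherwise.

### 6.3 Fair and Maximum Rank-Maximal Matchings

Let $\Gamma$ be a parity game with priorities in $\{0,\dots,d\}$, and let $r=d+4$. Use the scores from Section 2.1, and put $\delta_k=s(k)-s(k+1)$.

- For maximum rank-maximal matchings, put $t=2$ and $\kappa(\pi)=r-1-\pi$.
- For fair matchings, put $t=r-1$ and $\kappa(\pi)=\pi+1$.

In both cases, each term of the sequence
$$\delta_{\kappa(0)},\ \delta_{\kappa(1)},\ \dots,\ \delta_{\kappa(d)},\ \delta_t$$
is at least $K=n+1$ times the preceding one.

For each vertex $v$, add an applicant $g_v$, matched in $M$ to a new post $p'_v$. Also add $r$ dummy posts. Each is matched in $M$ to a new applicant who lists only that post. The other lists are as follows, with vacant earlier ranks filled by distinct dummy posts.

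- The applicant $a_v$ has $p_v$ at rank $1$. The posts of the first and second arcs leaving $v$, where these exist, have ranks $t$ and $t+1$.
- For $e=(v,u)$, the applicant $b_e$ has $p'_u$ at rank $1$. He has $q_e$ at rank $t+1$ if $e$ is the second arc leaving a Min vertex, and at rank $t$ otherwise.
- If $v$ has priority $\pi$, then $g_v$ has $p'_v$ and $p_v$ at ranks $\kappa(\pi)$ and $\kappa(\pi)+1$. They appear in this order if $\pi$ is even, and in the opposite order if $\pi$ is odd.

Optimal matchings are perfect, so the dummy posts never move. The perfect matchings are obtained from $M$ by switching along disjoint cycles of $\Gamma$, and only $M$ contains the target.

As in Lemma 1, a member loses nothing by putting his target first and his posts $q_e$ last. The posts that the members put at rank $t$ then define a strategy $\sigma$.

Consider the loss of weight caused by a switch. For an arc $e=(v,u)$, the applicants $a_v$ and $b_e$ together lose $0$ if $e$ is in $\Gamma_\sigma$, and $\delta_t$ otherwise. The applicant $g_u$ loses $(-1)^\pi\delta_{\kappa(\pi)}$, where $\pi$ is the priority of $u$.

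A cycle has fewer than $K$ vertices, so the terms of largest absolute value determine the sign of the loss. A switch therefore gains weight if the cycle is a negative cycle of $\Gamma_\sigma$, and loses weight otherwise. Again $M$ is the unique optimal matching if $\sigma$ is winning, and is not optimal otherwise.

We have proved the following.

**Theorem 3.** *Given a game with $m$ arcs and a vertex $v_0$, one can construct an ordinary instance with $O(m)$ applicants and posts and an unrestricted coalition. If Max wins from $v_0$, the coalition can secure its target. Otherwise it cannot even reach it. This holds in each of the following settings:*

1. *mean-payoff games and minimum cost rank-maximal matchings, with lists of length at most three;*
2. *mean-payoff games and minimum cost rank-maximal matchings, with all lists full;*
3. *parity games and rank-maximal matchings with seniority tie-breaking, with lists of length at most three;*
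4. *parity games and either fair or maximum rank-maximal matchings, without tie-breaking.*

*Each construction takes a number of arithmetic operations linear in the number of edges of the instance.*

## 7 Applicants Who Receive Two Posts

In the capacitated problem [20], an applicant may receive several posts, and all his matched edges count towards rank-maximality. A target now prescribes all the posts of each member. A member with two target posts must decide which of them to rank first. This choice is enough to make the problem hard.

**Theorem 4.** *Suppose that posts have capacity one and applicants have capacity at most two. For rank-maximal matchings, both reaching and securing a given target are NP-complete. This holds even for unrestricted members and lists of length at most four.*

*Proof.* Given the lists, both properties can be checked by computing maximum weight capacitated matchings. So both problems are in NP.

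For hardness, we reduce from 3-SAT with three distinct literals in each clause. The instance has the following applicants.

- For each variable $x$, a member $m_x$ of capacity two. His neighbours are the literal posts $x$ and $\bar x$ and a post $z_x$. His target is $\{x,\bar x\}$.
- For each clause $j$, a member $a_j$. His neighbours are his target $p_j$ and the three literal posts of the clause.
- For each clause $j$, a truthful applicant $g_j$ with the list $(p_j,t_1,t_2,o_j)$.
- Two truthful applicants with the lists $(t_1)$ and $(t_2)$.

The best matching $M$ containing the target gives $o_j$ to $g_j$, and gives $t_1$ and $t_2$ to the last two applicants. As in Lemma 1, we may assume that every member ranks his target posts before his other posts. Call a literal *true* if its variable's applicant $m_x$ ranks it first.

Suppose that some $a_j$ ranks second a false literal, of the variable $x$. Give $p_j$ to $g_j$, give this literal to $a_j$, and give $z_x$ to $m_x$ in its place. This replaces edges of ranks $1,2,4$ by edges of ranks $1,2,3$. So $M$ is not rank-maximal. Hence, if the target can be reached, the formula is satisfiable.

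Conversely, given a satisfying assignment, let each $m_x$ rank his true literal first and let each $a_j$ rank a true literal second. The matching $M$ matches at rank one every post that anyone ranks first, so every rank-maximal matching does the same.

The only rank two edges that remain usable join each $m_x$ to his false literal. They all belong to $M$, and hence to every rank-maximal matching. Now all literals are taken and every $m_x$ is full. The only usable edges of rank three or four are the edges $(g_j,o_j)$. They too belong to every rank-maximal matching, so each $p_j$ goes to $a_j$. The target is secured. ∎
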